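\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MS}{\mbox{\rm 1-MSTAT}}
\newcommand{\agr}{\mathrm{agr}}

\begin{document}
\title{Sharp Security Levels for Human Computable Passwords\\ against Statistical Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the password schemes of Blocki, Blum, Datta and Vempala, a user memorizes a mapping $\sigma:[n]\to\Z_d$ and answers a public challenge $C$ with $f(\sigma(C))$. Their main theorem concerns an adversary who extracts one of $L$ values from each of $m$ random challenge-response pairs. To approximate $\sigma$ with constant probability he needs $mL=\Omega((n/\log n)^r)$, where $r$ is the distributional complexity of $f$. Neither this theorem nor its Boolean predecessor can exclude a success probability as small as $n^{-r/2}$.

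We prove a lower bound for success probability $e^{-s}$, for every $L$ and every $s$ from $1$ to order $n$. For $r\ge3$ and $s\le L\le ns$ it reads
\[m=\Omega\left(\frac{n^r}{\min\{L,n\}\,s^{r-2}}\right),\]
and for $s\le n/\mathrm{polylog}\,n$ we match it, up to a constant factor and for every $f$, with a polynomial time attack. At constant success probability our bound removes all logarithms from the earlier one. For the candidate scheme $f_{2,2}$, with $m=L=cn^{3/2}$ and $c$ a small constant, the best success probability is $e^{-\Theta(\sqrt n)}$. We also determine the exponent, often larger than $r$, that applies when the adversary wants a more accurate approximation of $\sigma$.
\end{abstract}

\section{Introduction}
People hold many accounts, and the servers behind those accounts are breached regularly. A good way of choosing passwords should therefore stay safe after many of the passwords have leaked. Blocki, Blum, Datta and Vempala \cite{BBDV} proposed schemes with this aim that a person can run mentally. The user learns a random mapping $\sigma$ from $n$ images to digits. Each digit of a password is obtained by applying a simple function $f$ to the secret digits of $k$ publicly displayed images. One of their candidates is
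\[f_{2,2}(x_0,\dots,x_{13})=x_j+x_{12}+x_{13}\bmod 10,\qquad j=x_{10}+x_{11}\bmod 10 .\]

Security rests on a conjecture, called RP-CSP, that an efficient adversary with too few examples approximates $\sigma$ only with \emph{negligible} probability. The main evidence is a lower bound for statistical adversaries \cite[Theorem 3]{BBDV}, which extends a Boolean theorem of Feldman, Perkins and Vempala \cite{FPV}. An adversary who learns one of $L$ values about each of $m$ examples needs $mL=\Omega((n/\log n)^{r})$, where $r=r(f)$, to succeed with constant probability.

This evidence is much weaker than the conjecture. The underlying bound \cite[Theorem 2]{BBDV} says nothing about success probabilities below $\sqrt{mL/n^r}$. Nor can a negligible bound come from showing that the examples look random, since an adversary who waits for one fixed challenge to appear twice already has an inverse polynomial distinguishing advantage. We ask how many bits of security the schemes really have against statistical adversaries.

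\paragraph{Contributions.}
Our main result (Theorem \ref{thm:lower}) is that the success probability is at most $e^{-s}$ whenever
\begin{equation}\label{eq:R}
m\le \frac{c\,n^r}{R_r(L,s)},\qquad\text{where}\quad R_r(L,s)=\max_{0\le b\le r}\ \min\{L,n^b\}\,s^{\,r-1-b}
\end{equation}
and $b$ ranges over the integers. Constant $s$ gives $mL=\Omega(n^r)$, a gain of $\log^r n$ over \cite{BBDV,FPV}. For $r\ge3$, $L=n^{r/2}$ and $n\le m\le n^{r/2-\gamma}$ with $\gamma>0$ fixed, the bound on the success probability falls from about $n^{-\gamma/2}$ to $\exp(-\Omega(n^{2\gamma/(r-2)}))$.

Next we give an attack on every $f$ (Theorem \ref{thm:upper}). It shows that \eqref{eq:R} is optimal up to the constant when $r\ge3$, $s\le L\le ns$ and $s\le n/\mathrm{polylog}\,n$. For $f_{2,2}$ the best success probability is $e^{-\Theta(n^2/m)}$ for all $L\ge n$ and $n\,\mathrm{polylog}\,n\le m\le cn^3/L$.

Both theorems hold at every level of accuracy. When $d>2$, a rough approximation of $\sigma$ can be far cheaper than a good one. We identify the exponent $r_\epsilon(f)\ge r(f)$ that governs correlation $\epsilon$. It can equal $k$ while $r(f)=1$. As a by-product we answer, in the statistical model, the question in \cite[Appendix G]{BBDV} of which functions allow $\sigma$ to be recovered from $\tilde O(n^{r(f)/2})$ examples.

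\section{Definitions}
\subsection{Notation}
Fix $k,d\ge2$, a finite set $Y$ and a function $f:\Z_d^k\to Y$. We allow $f$ to be randomized and write $W(y\mid x)=\Pr[f(x)=y]$. This covers users who make mistakes. It also covers planted satisfiability \cite{FPV}, where $y$ is the sign pattern of a clause.

Let $X_k$ be the set of ordered $k$-tuples of distinct elements of $[n]$. The secret $\sigma$ is uniform in $\Z_d^n$, and an example $(C,y)\in X_k\times Y$ has probability
\[D_\sigma(C,y)=W(y\mid\sigma(C))/|X_k| .\]
Write $\agr(\sigma,\sigma')$ for the fraction of positions where two mappings agree. They are \emph{$\epsilon$-correlated} if $\agr(\sigma,\sigma')\ge1/d+\epsilon$. Throughout, $n$ is sufficiently large. Implicit constants may depend on $f$ and on other parameters declared fixed, but not on $n,m,L,s$. The notation $\tilde O$ hides powers of $\log n$.

\subsection{Security Parameters of $f$}
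We describe partial knowledge of the secret by a partition $P$ of the digits $\Z_d$. Let $\pi(a)$ be the block of $P$ containing $a$, and apply $\pi$ to tuples coordinatewise. For $S\subseteq[k]$, $y\in Y$ and $a\in\Z_d^k$ put
\[g_{P,S,y}(a)=\Pr_{x\sim\Z_d^k}\big[f(x)=y\ \big|\ \pi(x)=\pi(a),\ x_S=a_S\big],\qquad W_P(y\mid\pi(a))=g_{P,\emptyset,y}(a).\]

\begin{definition}
The partition $P$ is \emph{$t$-stable} if $g_{P,S,y}=g_{P,\emptyset,y}$ for all $y$ and all $S$ with $|S|\le t$.
\end{definition}

In words, once the blocks of all inputs are known, the exact values of $t$ inputs reveal nothing more about the output. The trivial partition, with one block, is $t$-stable exactly when the functions $W(y\mid\cdot)$ have no nonzero Fourier coefficients of weight $1,\dots,t$. So the distributional complexity $r(f)$ of \cite{BBDV} is the least $t$ for which the trivial partition is not $t$-stable.

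\begin{lemma}\label{lem:part}
For each $t$ there is a $t$-stable partition $P_t$ that is refined by every $t$-stable partition. For any two distinct blocks of $P_t$, replacing one by the other in some position of some tuple $b\in P_t^k$ changes the distribution $W_{P_t}(\cdot\mid b)$.
\end{lemma}

The proof, in Appendix \ref{app:part}, also computes $P_t$. We write $\pi_t$ for its block map.

\begin{definition}
For fixed $\epsilon\in(0,1-1/d)$ with $\epsilon d\notin\Z$, let $r_\epsilon(f)=\min\{t:|P_t|>1+\epsilon d\}$, or $\infty$ if there is no such $t$.
\end{definition}

We have $r_\epsilon(f)\ge r(f)$, with equality for $\epsilon<1/d$.

\medskip\noindent{\bf Example:} Let $f(x)=x_1x_2\cdots x_k\bmod10$. A single zero input fixes the output, so $r(f)=1$. However, the partition $\{0\},\{5\},\{2,4,6,8\},\{1,3,7,9\}$ is $(k-1)$-stable. The blocks of the inputs determine the parity of the output and whether $5$ divides it. If $5$ does not divide it, one unknown input makes it a uniform unit modulo $5$. Since $f(a,1,\dots,1)=a$, the partition $P_k$ consists of singletons. Thus $r_\epsilon(f)=k$ for $\epsilon>0.3$.

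\section{Statistical Adversaries and Lower Bounds}
\subsection{Statistical Algorithms}
\begin{definition}[\cite{FPV}]
Let $L\ge2$. A query to $\MS(L)$ is a function $h:X_k\times Y\to[L]$. The oracle draws a fresh example from $D_\sigma$ and returns the value of $h$ on it.
\end{definition}
An adversary may be randomized and may choose its queries adaptively. Our lower bounds place no limit on its running time.

\subsection{Lower Bounds}
The setting of \cite[Theorem 3]{BBDV} is the case of the next theorem in which $P$ is trivial and $r=r(f)$.

\begin{theorem}\label{thm:lower}
There are constants $c,c'>0$, depending only on $k$ and $d$, such that the following holds. Let $P$ be $(r-1)$-stable, where $1\le r\le k+1$, and let $0<\delta\le1$. Suppose an adversary makes $m$ calls to $\MS(L)$ and outputs $\sigma'$. Let $p=\Pr[\agr(\sigma,\sigma')\ge|P|/d+\delta]$.
\begin{enumerate}
\item[(i)] If $1\le s\le\delta^2n/2$ and $m\le c\,n^r/R_r(L,s)$, then $p\le e^{-s}$.
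\item[(ii)] For every $m$ we have $p\le e^{-2\delta^2n}+c'(mL/n^r)^{1/3}$.
\end{enumerate}
\end{theorem}

Blocki et al.\ take $\delta=\sqrt{2\ln(2/\eta)/n}$ and a constant success probability $\Lambda>\eta$. With these parameters, part (ii) gives $mL=\Omega(n^r)$ in place of their $\Omega((n/\log n)^r)$.

The proof is in Appendix \ref{app:lower}, and we outline it here. Put $\tau=\pi\circ\sigma$ and
\[D_\tau(C,y)=W_P(y\mid\tau(C))/|X_k| .\]
In the \emph{ideal experiment} the oracle draws from $D_\tau$, so the adversary learns nothing beyond $\tau$. We write $\Pr_0$ and $\E_0$ for this experiment. A query $h$ separates the two oracles by the amount
\[\chi^2_h(\sigma)=\sum_{z:\,D_\tau(h=z)>0}\frac{\big(D_\sigma(h=z)-D_\tau(h=z)\big)^2}{D_\tau(h=z)} .\]
The first step bounds the high moments of this quantity.

\begin{lemma}\label{lem:mom}
Let $P$ be $(r-1)$-stable. For every $\tau$, every query $h$ and every $1\le s\le n$,
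\[\E[\chi_h^2\mid\tau]=O(L/n^r)\qquad\text{and}\qquad\E\big[(\chi_h^2)^{4s}\mid\tau\big]^{1/(4s)}=O\big(sR_r(L,s)/n^r\big),\]
with constants depending only on $k$ and $d$.
\end{lemma}

Applying hypercontractivity to each of the $L$ answers separately would give $Ls^r/n^r$, which has the wrong power of $s$. Lemma \ref{lem:mom} gains by treating the answers as one vector. The second step transfers rare events from the ideal experiment to the real one. It uses a hybrid oracle that answers honestly until the accumulated $\chi^2$ is about to exceed $s$.

\begin{lemma}\label{lem:transfer}
Let $P$ be $(r-1)$-stable, and let $E$ be an event determined by $\sigma$, the adversary's coins and its $m$ answers. With $c,c'$ depending only on $k$ and $d$:
\begin{enumerate}
\item[(i)] if $1\le s\le n$, $m\le c\,n^r/R_r(L,s)$ and $\Pr_0[E]\le e^{-4s}$, then $\Pr[E]\le e^{-s}$;
\item[(ii)] $\Pr[E]\le\Pr_0[E]+c'(mL/n^r)^{1/3}$.
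\end{enumerate}
\end{lemma}

\paragraph{Discussion.} Two forms of $R_r$ are useful. For $1\le s\le n$,
\begin{equation}\label{eq:forms}
R_r(L,s)=\min\{L,n\}\,s^{r-2}\ \text{ if }s\le L\le ns,\qquad R_r(n^a,s)\le n^as^{r-1-a}\ \text{ for real }a\ge0 .
\end{equation}
In the first case the term $b=1$ is the largest. For the second, use $(n/s)^b\le(n/s)^a$ when $b\le a$, and $s^{-b}\le s^{-a}$ otherwise.

Thus, for fixed $\delta$ and $L\le n^{r/2}$, success probability above $e^{-s}$ requires $m=\Omega(n^{r/2}/s^{r/2-1})$. Taking $s=\log^2n$ proves the negligible success probability asserted by RP-CSP, for these adversaries, up to $m=cn^{r/2}/\log^{r-2}n$.

\subsection{A Matching Attack}
\begin{theorem}\label{thm:upper}
Fix $f$ and $2\le t\le k$. There is a constant $K$ such that, for a $1-o(1)$ fraction of the secrets $\sigma$, a polynomial time adversary outputs $\pi_t\circ\sigma$ exactly
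\begin{enumerate}
\item[(i)] with probability at least $e^{-Ks}$, using at most $Kn^t/(\min\{L,n\}s^{t-2})$ calls to $\MS(L)$, if $t\ge3$ and $1\le s\le n/\log^Kn$;
\item[(ii)] with probability at least $1/K$, using $\tilde O(n^t/L)$ calls if $L\le n^{\lfloor t/2\rfloor}$, or $\tilde O(n^{t/2})$ calls if $L\ge n^{\lceil t/2\rceil}$.
\end{enumerate}
\end{theorem}

The attack starts from a random guess, which has correlation of order $\sqrt{s/n}$ with the secret with probability $e^{-O(s)}$. Each step of a tensor power iteration then increases the correlation by a constant factor. The steps become geometrically cheaper, so the first one accounts for a constant fraction of the cost. The result splits one block of digits, and the attack repeats with this new knowledge. The proof is in Appendix \ref{app:upper}.

\section{Security Analysis}
Together, the two theorems determine the security level. The corollaries below are proved in Appendix \ref{app:sec}.

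\begin{corollary}\label{cor:sharp}
Fix $f$ and $\epsilon$ with $3\le r=r_\epsilon(f)<\infty$, and put
\[s_*=\left(\frac{n^r}{m\min\{L,n\}}\right)^{1/(r-2)} .\]
There is a constant $K$ such that, if $K\le s_*\le n/\log^Kn$ and $s_*\le L\le ns_*/K$, then the largest probability of finding an $\epsilon$-correlated mapping with $m$ calls to $\MS(L)$ is $e^{-\Theta(s_*)}$.
\end{corollary}

The candidate $f_{k_1,k_2}$ of \cite{BBDV} adds $k_1\ge1$ inputs to obtain an index $j\in\Z_{10}$, and outputs $x_j$ plus $k_2$ further inputs, modulo $10$. It has $r(f)=k_2+1$ \cite[Claim 1]{BBDV}, and Appendix \ref{app:part} shows that $r_\epsilon(f)=k_2+1$ for every $\epsilon$. In the range of Corollary \ref{cor:sharp}, and for $L\ge n$, the scheme $f_{2,2}$ therefore has $\Theta(n^2/m)$ bits of security and $f_{1,3}$ has $\Theta(\sqrt{n^3/m})$ bits.

An adversary might try to forge passwords without learning $\sigma$. Lemma \ref{lem:transfer} handles this directly, with no further assumption on $f$. A \emph{forging strategy} maps $\lambda$ challenges to $\lambda$ responses. Its \emph{value} is the probability that all its responses to fresh random challenges are correct. Put $a(P)=\E_{x\sim\Z_d^k}\max_yW_P(y\mid\pi(x))$. For $f_{k_1,k_2}$ and the trivial partition, $a(P)=1/10$.

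\begin{corollary}\label{cor:forge}
Fix $\lambda\ge1$, $\delta>0$ and an $(r-1)$-stable partition $P$. There is $c>0$ such that, if $1\le s\le cn$ and $m\le c\,n^r/R_r(L,s)$, an adversary making $m$ calls to $\MS(L)$ finds a strategy of value at least $a(P)^\lambda+\delta$ with probability at most $e^{-s}$.
\end{corollary}

\begin{corollary}\label{cor:char}
Let $2\le r=r(f)\le k$. The secret can be recovered with probability $\Omega(1)$ from $\tilde O(n^{r/2})$ calls to $\MS(n^{\lceil r/2\rceil})$ if and only if $P_r$ consists of singletons.
\end{corollary}

\section{Related Work}
The closest results are those of Feldman et al.\ \cite{FPV} and Blocki et al.\ \cite{BBDV}. Both use statistical dimension, and both also treat the VSTAT oracle, which we do not consider. We know of no earlier negligible bound on the success probability of $\MS$ adversaries for these problems.

The curve $m\approx n^{r/2}/s^{r/2-1}$ is familiar as a trade-off between examples and running time $n^{O(s)}$. It appears in refutation \cite{RRS,CDX}, in recovery of Boolean planted assignments \cite{BHLM,SH} and in sum-of-squares lower bounds \cite{KMOW}. Those results concern other models and do not bound the success probability of a statistical adversary.

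Our proofs build on several earlier ideas. Truncating a likelihood ratio when the queries become informative, and then bounding its second moment, was used by Simchowitz, El Alaoui and Recht \cite{SER} for matrix-vector queries. Theorem \ref{thm:lower}(ii), the easy part of our lower bound, is close in spirit to the Hellinger information bound of Dudeja and Hsu \cite{DH}. Lemma \ref{lem:chaos} adapts the classical moment bound for vector-valued Gaussian chaos, due to Borell and to Arcones and Gin\'e \cite{AG}.

Amplifying a correlated guess is an idea of Bogdanov and Qiao \cite{BQ}, and tensor power iteration from a warm start was studied by Montanari and Richard \cite{MR}. Our two-group iteration follows the subsampled power iteration of \cite{FPV2}, which Blocki et al.\ adapted to $f_{k_1,k_2}$. They also gave an example, based on the Chinese remainder theorem, in which full recovery needs an exponent larger than $r(f)$. Learning in stages while conditioning on what is already known is the idea behind the leap exponents of multi-index models \cite{ABM,DLB}. The partitions $P_t$ play the role of the subspaces in that work.

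\section{Discussion}
Our bounds are asymptotic, and they do not give concrete guarantees at $n=100$. They apply only to statistical adversaries. Gaussian elimination and other algebraic attacks \cite{AL} must be considered separately, so we do not prove RP-CSP itself.

\paragraph{Open Questions.} Theorem \ref{thm:lower} holds for all $L$, but we match its dependence on $s$ only for $s\le L\le ns$. For $L<s$ our bounds are $n^r/s^{r-1}$ and $n^r/(Ls^{r-2})$, and we expect the second to be correct. For $r\ge4$ and $L$ much larger than $ns$, is the security level higher than Theorem \ref{thm:lower} guarantees?

\begin{thebibliography}{99}\small
\bibitem{ABM} E. Abbe, E. Boix-Adser\`a and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. arXiv:2302.11055.
\bibitem{AL} B. Applebaum and S. Lovett. Algebraic attacks against random local functions and their countermeasures. STOC 2016.
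\bibitem{AG} M. Arcones and E. Gin\'e. On decoupling, series expansions, and tail behavior of chaos processes. \emph{J. Theoret. Probab.} 6, 1993.
\bibitem{BHLM} A. Basu, J.-T. Hsieh, A. Lin and P. Manohar. Solving random planted CSPs below the $n^{k/2}$ threshold. arXiv:2507.10833.
\bibitem{BBDV} J. Blocki, M. Blum, A. Datta and S. Vempala. Towards human computable passwords. arXiv:1404.0024.
\bibitem{BQ} A. Bogdanov and Y. Qiao. On the security of Goldreich's one-way function. \emph{Computational Complexity} 21, 2012.
\bibitem{CDX} S. O. Chan, T. d'Orsi and J. Xu. Strongly refuting random CSP without literals. arXiv:2604.27336.
\bibitem{DLB} A. Damian, J. Lee and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\bibitem{DH} R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
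\bibitem{FPV} V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC 2015. arXiv:1311.4821.
\bibitem{FPV2} V. Feldman, W. Perkins and S. Vempala. Subsampled power iteration: a unified algorithm for block models and planted CSP's. arXiv:1407.2774.
\bibitem{KMOW} P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017.
\bibitem{Mec} M. Meckes. Concentration of norms and eigenvalues of random matrices. \emph{J. Funct. Anal.} 211, 2004.
\bibitem{MR} A. Montanari and E. Richard. A statistical model for tensor PCA. NIPS 2014.
\bibitem{RRS} P. Raghavendra, S. Rao and T. Schramm. Strongly refuting random CSPs below the spectral threshold. arXiv:1605.00058.
\bibitem{SH} A. Schmidhuber and M. Hastings. The Kikuchi hierarchy is sharp for $k$XOR. arXiv:2607.29672.
\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.
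\bibitem{Tal} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 1995.
\end{thebibliography}

\appendix
\section{Stable Partitions}\label{app:part}
\begin{proof}[Proof of Lemma \ref{lem:part}]
Given $P$, define a refinement $\Phi(P)$ as follows. Two digits in the same block stay together if replacing one by the other, in any one position of any tuple, leaves every $g_{P,S,y}$ with $|S|\le t$ unchanged. Then $\Phi(P)=P$ exactly when these functions are constant on products of blocks, that is, when $P$ is $t$-stable.

Suppose $Q$ is $t$-stable and refines $P$, and let $\pi'$ be its block map. By the tower property,
\[g_{P,S,y}(a)=\E\big[W_Q(y\mid\pi'(x))\ \big|\ \pi(x)=\pi(a),\ x_S=a_S\big].\]
The coordinates of $x$ are independent, so this depends only on $\pi'(a)$. Hence $Q$ refines $\Phi(P)$. Iterating $\Phi$ from the trivial partition therefore reaches, within $d-1$ steps, a $t$-stable partition $P_t$ that every $t$-stable $Q$ refines.

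Suppose two blocks of $P_t$ could be exchanged in every position without changing $W_{P_t}$. Merge them to obtain $P$. Then $W_{P_t}(y\mid\pi_t(x))$ depends only on $\pi(x)$, and the display with $Q=P_t$ shows that $P$ is $t$-stable. This is impossible, since $P$ does not refine $P_t$.
\end{proof}

For $f_{k_1,k_2}$, condition on $x_0$ and the last $k_2$ inputs. The output equals their sum with probability $0.19$, and equals each other digit with probability $0.09$. So for $t=k_2+1$ one application of $\Phi$ separates all ten digits, and $r_\epsilon(f_{k_1,k_2})=k_2+1$.

\section{Proof of the Lower Bound}\label{app:lower}
Constants in this appendix depend only on $k$ and $d$. Until the proof of Lemma \ref{lem:transfer} we fix $\tau$. The values $\sigma(i)$ are then independent and uniform on the blocks $\tau(i)$, and $\|\cdot\|_q$ denotes the $L^q$ norm over $\sigma$.

For each $i$, choose a real orthonormal basis of the mean-zero functions on $\tau(i)$. Let $\xi_i$ be the vector of their values at $\sigma(i)$. The $\xi_i$ are independent, with mean zero, identity covariance and Euclidean length $|\xi_i|\le\sqrt d$. Every function $F$ of $\sigma$ has an orthogonal (Efron--Stein) decomposition $F=\sum_{J\subseteq[n]}F^J$. Here $F^J$ is multilinear in $(\xi_i)_{i\in J}$, and its coefficients have Euclidean norm $\|F^J\|_2$.

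\begin{lemma}\label{lem:var}
Let $P$ be $(r-1)$-stable, let $\psi:X_k\times Y\to\R$, and put $\Delta(\sigma)=\E_{D_\sigma}\psi-\E_{D_\tau}\psi$. Then $\Delta^J=0$ unless $r\le|J|\le k$, and for each $u$,
\[\sum_{|J|=u}\|\Delta^J\|_2^2\le d^k\binom ku(k/n)^u\,\E_{D_\tau}\psi^2 .\]
\end{lemma}
\begin{proof}
Since $W_P$ is an average of at most $d^k$ values of $W$, we have $D_\sigma\le d^kD_\tau$. On the support of $D_\tau$ put $F_{C,y}(\sigma)=D_\sigma(C,y)/D_\tau(C,y)$. This function has mean $1$, so $\|F_{C,y}\|_2^2\le d^k$. It depends only on the variables in $C$. By stability its conditional mean given any $r-1$ variables is $1$, so $F_{C,y}^J=0$ for $0<|J|<r$. Now $\Delta=\E_{(C,y)\sim D_\tau}[\psi(C,y)(F_{C,y}-1)]$, which proves the first claim.

For $|J|=u\ge1$, the triangle and Cauchy--Schwarz inequalities give
\[\|\Delta^J\|_2^2\le d^k\big(\E_{D_\tau}|\psi|\mathbf 1_{J\subseteq C}\big)^2\le d^k\Pr[J\subseteq C]\ \E_{D_\tau}\psi^2\mathbf 1_{J\subseteq C}.\]
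Use $\Pr[J\subseteq C]\le(k/n)^u$ and sum over $J$.
\end{proof}

We use Talagrand's convex concentration inequality for vector-valued coordinates.

\begin{fact}[\cite{Tal}; see also \cite{Mec}]\label{fact:tal}
Let $\xi$ be a concatenation of independent random vectors, each of length at most $\sqrt d$. If $F$ is convex and $1$-Lipschitz, then $F(\xi)$ differs from its median by at least $x$ with probability at most $4e^{-x^2/(16d)}$. In particular, if $F$ is convex and $w$-Lipschitz, then $\|F(\xi)\|_q=O(\|F(\xi)\|_2+w\sqrt q)$ for $q\ge2$.
\end{fact}

\begin{lemma}\label{lem:chaos}
Let $\xi^1,\dots,\xi^u$, where $u\le k$, be the concatenations of the $\xi_i$ over $u$ disjoint subsets of $[n]$. Let $T$ be a $u$-linear map into a Euclidean space, whose coefficients have Euclidean norm at most $H$. Let $N$ be a seminorm on that space with $N\le|\cdot|$, and suppose $N(T(x_1,\dots,x_u))\le w$ whenever all $|x_j|\le1$. Then for $q\ge2$,
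\[\|N(T(\xi^1,\dots,\xi^u))\|_q=O\Big(\sum_{b=0}^uq^{(u-b)/2}\min\{H,wn^{b/2}\}\Big).\]
\end{lemma}
\begin{proof}
We use induction on $u$, the case $u=0$ being immediate. For a matrix $M$ define the seminorms
\[N_1(M)=\big(\E\,N(M\xi^u)^2\big)^{1/2},\qquad N_2(M)=\sup_{|x|\le1}N(Mx).\]
Both are at most the Frobenius norm, and $N_1\le\sqrt{dn}\,N_2$. Condition on $\xi^1,\dots,\xi^{u-1}$ and take $M=T(\xi^1,\dots,\xi^{u-1},\cdot)$. By Fact \ref{fact:tal}, the conditional $L^q$ norm of $N(M\xi^u)$ is $O(N_1(M)+\sqrt qN_2(M))$.

The matrix $M$ is a $(u-1)$-linear function of the other vectors, with the same coefficients as $T$. Apply the induction hypothesis to it twice. With $N_1$ and the bound $w\sqrt{dn}$ we obtain the terms $b=1,\dots,u$. With $N_2$ and the bound $w$, after multiplying by $\sqrt q$, we obtain the terms $b=0,\dots,u-1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
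Let $p_z=D_\tau(h=z)$. Let $V(\sigma)$ be the vector with entries $(D_\sigma(h=z)-p_z)/\sqrt{p_z}$ for $p_z>0$, so that $\chi_h^2=|V|^2$. For a unit vector $e$, the function $e\cdot V$ is the $\Delta$ of Lemma \ref{lem:var} for the function $\psi$ that equals $e_z/\sqrt{p_z}$ on $\{h=z\}$. This $\psi$ has $\E_{D_\tau}\psi^2=1$. Hence $V=\sum_{u=r}^kV_u$, where $V_u=\sum_{|J|=u}V^J$, and
\begin{equation}\label{eq:weak}
\sup_{|e|=1}\|e\cdot V_u\|_2^2=O(n^{-u}),\qquad\E|V_u|^2=O(Ln^{-u}).
\end{equation}
This proves the first bound.

Color the variables independently and uniformly with $u$ colors. Let $T$ be the sum of the $V^J$ over the sets $J$ that contain exactly one variable of each color. The average of $T$ over colorings is $(u!/u^u)V_u$, so it suffices to bound $T$ for each coloring. It is a $u$-linear function of the concatenations of the $\xi_i$ over the color classes, and its coefficients are a subset of those of $V_u$. By \eqref{eq:weak} and Cauchy--Schwarz, Lemma \ref{lem:chaos} applies with $N=|\cdot|$, $H^2=O(Ln^{-u})$ and $w^2=O(n^{-u})$. Taking $q=8s$ gives
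\[\|\chi_h^2\|_{4s}=\big\||V|\big\|_{8s}^2=O\Big(\sum_{u=r}^k\sum_{b=0}^u\min\{L,n^b\}\,s^{u-b}n^{-u}\Big).\]
Since $s\le n$, the term $(u,b)$ is at most the term $(r,\min\{b,r\})$, which is at most $sR_r(L,s)/n^r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Let $h_i$ be the $i$th query and $S_i=\sum_{j\le i}\chi^2_{h_j}(\sigma)$. Note that $S_i$ is determined by $\sigma$, the coins and the first $i-1$ answers. Fix $\gamma>0$ and let $B$ be the event $S_m>\gamma$.

Define a hybrid experiment $\Pr_1$ in which query $i$ is answered from $D_\sigma$ if $S_i\le\gamma$, and from $D_\tau$ otherwise. Every outcome outside $B$ has the same probability in the real and hybrid experiments. Therefore
\[\Pr[E]\le\Pr[E\cup B]=\Pr\nolimits_1[E\cup B].\]

Let $Z_i$ be the likelihood ratio of the hybrid experiment to the ideal one after $i$ answers. Let $S_i'\le\gamma$ be the sum of $\chi^2_{h_j}(\sigma)$ over those $j\le i$ with $S_j\le\gamma$. Given $\sigma$, the coins and the earlier answers, the ideal expectation of $Z_i^2$ is $Z_{i-1}^2(1+S_i'-S_{i-1}')$. So $Z_i^2e^{-S_i'}$ is a supermartingale, and $\E_0Z_m^2\le e^\gamma$. Applying Cauchy--Schwarz to $Z_m$ and to $Z_m-1$ gives
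\begin{equation}\label{eq:cs}
\Pr[E]\le\sqrt{e^\gamma\Pr\nolimits_0[E\cup B]},\qquad\Pr[E]\le\Pr\nolimits_0[E\cup B]+\sqrt{e^\gamma-1}.
\end{equation}

In the ideal experiment the queries are independent of $\sigma$ given $\tau$, so Lemma \ref{lem:mom} applies to each of them. For (i), take $\gamma=s$. By Minkowski's inequality the ideal $L^{4s}$ norm of $S_m$ is $O(msR_r(L,s)/n^r)$, which is at most $s/e$ if $c$ is small. Markov's inequality gives $\Pr_0[B]\le e^{-4s}$. By \eqref{eq:cs}, $\Pr[E]\le\sqrt2e^{-3s/2}\le e^{-s}$.

For (ii), we may assume that $x=mL/n^r\le1$. Take $\gamma=x^{2/3}$. Then $\Pr_0[B]\le\E_0S_m/\gamma=O(x^{1/3})$ and $\sqrt{e^\gamma-1}=O(x^{1/3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In the ideal experiment, given $\tau$ and $\sigma'$, the events $\sigma(i)=\sigma'(i)$ are independent and have probability at most $1/|\tau(i)|$. The blocks $\tau(i)$ are independent, and $\E[1/|\tau(i)|]=|P|/d$. So for $x\ge0$,
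\[\E_0\,e^{xn\,\agr(\sigma,\sigma')}\le\big(1+(e^x-1)|P|/d\big)^n .\]
The right side is the moment generating function of a binomial variable. Hoeffding's bound therefore gives $\Pr_0[\agr(\sigma,\sigma')\ge|P|/d+\delta]\le e^{-2\delta^2n}$. Both parts now follow from Lemma \ref{lem:transfer}.
\end{proof}

\section{Security Upper Bounds}\label{app:upper}
This appendix proves Theorem \ref{thm:upper}. Put $\ell=\lceil\log n\rceil^7$ and $n_0=k^d\lfloor n/k^d\rfloor$. Cut $[n_0]$ into $k$ equal parts, cut each of these into $k$ equal parts, and continue for $d$ levels. By Hoeffding's inequality, a $1-o(1)$ fraction of the secrets give every digit frequency $1/d\pm n^{-1/3}$ in every part. Fix such a $\sigma$. The adversary aborts rather than exceed its budget, so we only count the cost of runs in which all earlier steps have succeeded.

\subsection{Stages}
The adversary keeps a partition $P$ and a part $U$ on which it knows $\pi\circ\sigma$. Initially $P$ is trivial and $U=[n_0]$. While $P$ is not $t$-stable it runs a \emph{stage}. A stage splits one block of $P$ and replaces $U$ by one of its subparts $U_1,\dots,U_k$. There are at most $d-1$ stages.

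To begin a stage, choose a smallest $S$ such that $g_{P,S,y}\ne g_{P,\emptyset,y}$ for some $y$, and put $u=|S|\le t$. Choose blocks $b=(b_1,\dots,b_k)$ on whose product the two functions differ. Let $G$ be their difference, viewed as a function on $\prod_{j\in S}b_j$. Then $G\neq0$ and $|G|\le1$. By the minimality of $S$, the average of $G$ along any one coordinate is zero.

The sets $V_j=\{i\in U_j:\sigma(i)\in b_j\}$ are known and disjoint, and each has size $\Omega(n)$. Call an example \emph{usable} if its challenge lies in $V_1\times\dots\times V_k$. This event has a known probability $p=\Omega(1)$. Give a usable example with response $y'$ the weight $\mathbf 1_{y'=y}-W_P(y\mid b)$. The \emph{type} of a tuple $\alpha$ of variables is $\sigma(\alpha)$. Our choice of $\sigma$ ensures the following.
\begin{quote}
$(*)$ The mean weight of a usable example, given its entries in the positions $S$, depends only on their type $a$ and equals $G(a)+O(n^{-1/3})$.
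\end{quote}

\subsection{Multiplication with Statistical Queries}
Split $S$ into two sets of positions, and let $A$ and $B$ be the products of the corresponding $V_j$. The second set may be empty, in which case $B$ is a single point. Let $M(\alpha,\beta)$ be the mean weight given the entries $\alpha\in A$ and $\beta\in B$, and put $(Mv)(\alpha)=\E_{\beta\sim B}M(\alpha,\beta)v(\beta)$. From here on, all inner products and norms of vectors are taken with respect to the uniform probability measure on their index set.

\begin{lemma}\label{lem:mult}
Let $q\in\{2,4\}$ and $v\in\R^B$. Let $\log n\le m'\le n^{2k}$, and assume $m'\ge|A|\log^6n$ if $q=4$. One can compute a random $x\in\R^A$ such that, for every $\phi\in\R^A$,
\[\E\langle x-Mv,\phi\rangle^2=O\big(\|\phi\|_2^2\|v\|_q^2/m'\big),\qquad\E\|x-Mv\|_q^2=O\big(|A|\,\|v\|_q^2/m'\big).\]
This takes $O(m'(1+|A|/L))$ calls if $q=4$, and $O(\log n)$ times as many if $q=2$.
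\end{lemma}
\begin{proof}
By scaling, and by treating the positive and negative parts separately, assume $v\ge0$ and $\|v\|_q\le1$. Expand $v=\sum_j2^jv^{(j)}$ in binary, where the $0/1$ vector $v^{(j)}$ has density $p_j$. Then $\sum_j2^{qj}p_j\le1$. Discard the terms with $2^j<n^{-k}$. This moves each entry of $Mv$ by at most $2n^{-k}\le2/\sqrt{m'}$, which the claimed bounds absorb. The remaining nonzero terms have $|j|=O(\log n)$. Put $m_j=\lceil m'\rceil$ if $q=2$, and $m_j=\lceil m'/(1+j^2)\rceil$ if $q=4$.

Divide the $2|A|$ possible pairs $(\alpha,\text{weight})$ into $O(1+|A|/L)$ batches of at most $L-1$ pairs. For each $j$ and each batch make $m_j$ queries. A query reports the example's pair if the example is usable, $v^{(j)}(\beta)=1$, and the pair is in the batch. Otherwise it returns a dummy value. A report of $(\alpha,w)$ adds $2^j|A|w/(pm_j)$ to $x(\alpha)$. The number of calls is as claimed, and $x$ is an unbiased estimate of $M$ applied to the truncated $v$.

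For a usable example, $\alpha$ and $\beta$ are independent and uniform. Bounding the variance of each query's contribution by its second moment gives
\[\mathrm{Var}\langle x,\phi\rangle\le\frac{\|\phi\|_2^2}{p}\sum_j\frac{4^jp_j}{m_j}=O(\|\phi\|_2^2/m').\]
For $q=4$ we used $p_j\le\min\{1,16^{-j}\}$. Taking $\phi=|A|\mathbf 1_\alpha$ gives $\mathrm{Var}\,x(\alpha)=O(|A|/m')$, which settles $q=2$.

For $q=4$, note that $x(\alpha)-\E x(\alpha)$ is a sum of independent centered terms. Their fourth moments add up to
\[O\Big(\sum_j16^jp_j(|A|/m_j)^3\Big)=O\big((|A|/m')^3\log^6n\big)=O\big((|A|/m')^2\big).\]
The fourth moment of the sum exceeds this by at most three times the squared variance, so it too is $O((|A|/m')^2)$. Average over $\alpha$ and apply Jensen's inequality.
\end{proof}

Suppose that $m'\rho^2\ge\ell|A|\,\|v\|_q^2$ for some $\rho>0$. Each entry of $x$ is then within $\rho/\log n$ of the corresponding entry of $Mv$, except with probability $O(\log^{-5}n)$. The entrywise median of $\lceil\log n\rceil$ independent runs has this accuracy in \emph{all} entries with probability $1-o(1)$. We call this an \emph{accurate multiplication}.

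\subsection{Power Iteration}
The aim of a stage is to find a vector $z$, indexed by a product of some of the $V_j$, with
\begin{equation}\label{eq:goal}
z(\alpha)=F(\sigma(\alpha))+o(\max|F|)\quad\text{for all }\alpha,
\end{equation}
where $F\ne0$ averages to zero along each coordinate. If $u=1$, an accurate multiplication with $v=1$ and $m'=\ell n$ achieves this with $F=G$, at cost $\tilde O(n+n^2/L)$.

For $u\ge2$, divide $S$ into $g\ge2$ nonempty groups, and let $A_1,\dots,A_g$ be the corresponding products of the $V_j$. We keep vectors $v_j\in\R^{A_j}$. Let $\bar v_j$ be the vector, indexed by types, of the averages of $v_j$ over the tuples of each type. Define the multilinear form $\Gamma(z_1,\dots,z_g)=\E_a[G(a_1,\dots,a_g)\prod_jz_j(a_j)]$, where the types $a_j$ are uniform. The analysis tracks
\[\theta=\frac{\Gamma(\bar v_1,\dots,\bar v_g)}{\prod_j\|\bar v_j\|_2}\qquad\text{and}\qquad\kappa_j=\frac{\|\bar v_j\|_2^2}{\|v_j\|_q^2}.\]
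The adversary does not need to know these numbers. Let $\theta_*>0$ be the maximum of $\Gamma$ on unit vectors.

\paragraph{Initialization.} Start with uniformly random sign vectors. For any $1\le Q\le n/\log n$, with probability $e^{-O(Q)}$ they satisfy
\begin{equation}\label{eq:init}
\theta\ge\theta_*/2\qquad\text{and}\qquad\kappa_j\ge Q/|A_j|\ \text{ for all }j.
\end{equation}
Indeed, let $z_1,\dots,z_g$ be unit maximizers of $\Gamma$. It suffices that every entry of $\sqrt{|A_j|/Q}\,\bar v_j$ is within a small fixed constant of the corresponding entry of $2z_j$. These are $O(1)$ independent conditions. Each asks a sum of $\Theta(|A_j|)$ random signs to lie in an interval of length $\Theta(\sqrt{Q|A_j|})$ at distance $O(\sqrt{Q|A_j|})$ from zero. By Stirling's formula each holds with probability $e^{-O(Q)}$.

\paragraph{Updates.} To update $v_j$, apply Lemma \ref{lem:mult} with $A=A_j$ and $v=\bigotimes_{i\ne j}v_i$, and replace $v_j$ by the result $x$. Put
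\[\rho=\prod_{i\ne j}\|\bar v_i\|_2,\qquad\kappa=\prod_{i\ne j}\kappa_i=\rho^2/\|v\|_q^2 .\]

\begin{lemma}\label{lem:step}
There is a constant $K_1$ with the following property. Let $J\ge1$ and $\eta=K_1(\sqrt{J/(m'\kappa)}+n^{-1/3})$, and suppose $\theta-2\eta\ge\theta_*/4$. With probability at least $1-2/J$, an update lowers $\theta$ by at most $2\eta$ and produces
\[\kappa_j\ge\min\{1,m'\kappa/|A_j|\}/(K_1J).\]
Also, whenever $\theta\ge\theta_*/4$ and $m'\kappa\ge\ell|A_j|$, an accurate multiplication achieves \eqref{eq:goal} with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Define $F$ by $\langle F,z\rangle=\Gamma(\bar v_1,\dots,z,\dots,\bar v_g)$, with $z$ in position $j$. Then $\theta\rho\le\|F\|_2\le\rho$, and $F$ inherits the zero averages of $G$. By $(*)$, the vector $Mv$ depends on $v$ only through the averages $\bar v_i$. The frequencies of the types are uniform up to $O(n^{-1/3})$, so
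\[(Mv)(\alpha)=F(\sigma(\alpha))+O(n^{-1/3}\rho).\]
This proves the last claim.

Apply Lemma \ref{lem:mult} with $\phi$ ranging over the indicators of the $O(1)$ types, and use Markov's inequality twice. With probability at least $1-2/J$,
\[\|\bar x-F\|_2\le\eta\rho\qquad\text{and}\qquad\|x\|_q^2=O\big(J\rho^2(1+|A_j|/(m'\kappa))\big).\]
Thus $\|\bar x\|_2\ge(\theta-\eta)\rho\ge\theta_*\rho/4$, which gives the bound on $\kappa_j$. The new value of $\theta$ is $\langle F,\bar x\rangle/(\rho\|\bar x\|_2)\ge(\|\bar x\|_2-\eta\rho)/\rho\ge\theta-2\eta$.
\end{proof}

\paragraph{One position per group.} Let $u\ge3$, $g=u$ and $q=4$. Let $K_0\ge4^u$ be a large constant, and assume \eqref{eq:init} with $Q=K_0s$. Update the vectors cyclically for steps $i=1,\dots,u+\lceil\log_2n\rceil$, using
\[m'=2^{-i}n^{u-1}s^{2-u}+n\ell^u\qquad\text{and}\qquad J=10i^2 .\]
The failure probabilities add up to less than $1/2$. Suppose no step fails. For every integer $i$ put $\nu_i=\min\{K_0s4^i/n,\,1/\ell\}$. We show by induction that $\theta\ge\theta_*/4$ throughout, and that step $i$ produces $\kappa_j\ge\nu_i$.

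At step $i$, each of the other $u-1$ vectors has ratio at least $\nu_{i-u}$, so $\kappa\ge\nu_{i-u}^{u-1}$. If $\nu_{i-u}=1/\ell$ then $m'\kappa\ge n\ell$. Otherwise $m'\kappa\ge s2^{-i}(K_04^{i-u})^{u-1}$. Since $u-1\ge2$, in both cases
\[m'\kappa\ge\min\{n\ell,\ sK_0^216^{-u}8^i\}.\]
The errors $\eta$ therefore add up to $O(1/K_0)+o(1)\le\theta_*/8$, which preserves the bound on $\theta$. We have $K_1J\le\ell$, and for large $K_0$ we have $K_1J\le K_016^{-u}2^i$ for all $i\ge1$. Lemma \ref{lem:step} then gives $\kappa_j\ge\nu_i$, completing the induction.

At the end every $\kappa_j$ is at least $1/\ell$, so an accurate multiplication with $m'=n\ell^u$ achieves \eqref{eq:goal}. The success probability, including initialization, is $e^{-O(s)}$. Summing the geometric series, the number of calls is
\begin{equation}\label{eq:cost}
O\left(\frac{n^2}{\min\{L,n\}}\Big((n/s)^{u-2}+\ell^u\log n\Big)\right).
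\end{equation}

\paragraph{Two groups.} Let $u\ge2$ and $g=q=2$. Use groups of $\lceil u/2\rceil$ and $\lfloor u/2\rfloor$ positions, ordered so that $|A_1|\ge|A_2|$. Assume \eqref{eq:init} with $Q=1$. Choose $H$ between $|A_2|$ and $|A_1|$. Alternately update $v_1$ with $m'=m_1=\ell^3H$ and $v_2$ with $m'=m_2=\ell^3|A_1||A_2|/H$. Take $J=\log^2n$, so that $K_1J\le\ell$.

Put $\nu=\min\{\kappa_2,\ell^{-3}\}$. Initially $\nu\ge1/|A_2|$. While this holds, the first update has $m_1\kappa_2\ge\ell$ and produces $\kappa_1\ge\ell^2H\nu/|A_1|$. The second then has
\[m_2\kappa_1\ge\ell^5|A_2|\nu\ge\ell\]
and produces $\kappa_2\ge\min\{1/\ell,\ell^4\nu\}$. So $\nu$ reaches $\ell^{-3}$ within $O(\log n)$ rounds. Each error $\eta$ is $O(\log^{-5/2}n)$, so the errors and the failure probabilities both add up to $o(1)$.

After one more update of $v_1$ we have $m_2\kappa_1\ge\ell|A_2|$, and an accurate multiplication achieves \eqref{eq:goal}. The success probability is $\Omega(1)$. With $H=|A_2|$ the cost is $\tilde O(n^{\lceil u/2\rceil}+n^u/L)$. With $H=\sqrt{|A_1||A_2|}$ and $L\ge n^{\lceil u/2\rceil}$ it is $\tilde O(n^{u/2})$.

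\subsection{Completing the Attack}
\paragraph{Splitting a block.} Given \eqref{eq:goal}, choose $\alpha$ maximizing $|z(\alpha)|$. Let its first coordinate range over the corresponding set $V_j$, and keep the other coordinates fixed. Along this line $F$ takes at most $d$ values. They average to zero over $b_j$, and one of them has absolute value $(1-o(1))\max|F|$. So when the values of $z$ on the line are sorted, the largest gap is at least $\max|F|/(2d)$.

Variables with the same secret digit have values within $o(\max|F|)$ of each other. Cutting at the largest gap therefore reveals the set $\{i\in V_j:\sigma(i)\in Z\}$ for some nonempty proper subset $Z$ of $b_j$. The adversary guesses $Z$, and is right with probability at least $2^{-d}$. It splits $b_j$ into $Z$ and $b_j\setminus Z$ and replaces $U$ by $U_j$. This ends the stage.

\paragraph{Labeling all variables.} If no stage was needed then $P_t$ is trivial and there is nothing to learn. Otherwise the final partition is $t$-stable, so it refines $P_t$, and $\pi_t\circ\sigma$ is known on $U$. For each position $j$, each response $y$ and each choice of blocks $b_{j'}\in P_t$ for $j'\ne j$, take
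\[V_j=[n]\setminus U,\qquad V_{j'}=\{i\in U_{j'}:\sigma(i)\in b_{j'}\},\]
and use the weight $\mathbf 1_{y'=y}$. These sets are again known, disjoint and of size $\Omega(n)$, which is all that Lemma \ref{lem:mult} needs. Run an accurate multiplication with $A=V_j$, $v=1$ and $m'=\ell n$. Since $P_t$ is $1$-stable, its $i$th entry is $W_{P_t}(y\mid b)+o(1)$, where $b_j=\pi_t(\sigma(i))$. By Lemma \ref{lem:part}, these estimates identify $\pi_t(\sigma(i))$ for every $i\notin U$. The cost is $\tilde O(n+n^2/L)$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For (i), use one position per group in the stages with $u\ge3$, and two groups with $H=|A_2|$ in those with $u=2$. The former cost \eqref{eq:cost}, and everything else costs $\tilde O(n^2/\min\{L,n\})$. Since $u\le t$, $t\ge3$ and $n/s\ge\log^Kn$, the total is $O(n^t/(\min\{L,n\}s^{t-2}))$ for large $K$. There are fewer than $d$ stages, so the success probability is $e^{-O(s)}$.

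For (ii), use two groups in every stage with $u\ge2$. Take $H=|A_2|$ if $L\le n^{\lfloor t/2\rfloor}$, and $H=\sqrt{|A_1||A_2|}$ if $L\ge n^{\lceil t/2\rceil}$. The costs above add up to $\tilde O(n^t/L)$ and $\tilde O(n^{t/2})$ respectively, and each stage succeeds with probability $\Omega(1)$. All vectors and queries have polynomial size, so the attacks run in polynomial time.
\end{proof}

\section{Security Proofs}\label{app:sec}
\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Since $\epsilon d\notin\Z$, we have $|P_{r-1}|<1+\epsilon d<|P_r|$. Apply Theorem \ref{thm:lower}(i) to $P_{r-1}$, with $\delta=(1+\epsilon d-|P_{r-1}|)/d$ and $s=c_1s_*$ for a small constant $c_1$. If $K\ge1/c_1$ then $1\le s\le L\le ns$. So \eqref{eq:forms} gives $mR_r(L,s)=c_1^{r-2}n^r\le cn^r$, and the success probability is at most $e^{-c_1s_*}$.

Conversely, Theorem \ref{thm:upper}(i), with $s$ a large constant multiple of $s_*$, finds $\pi_r\circ\sigma$ with at most $m$ calls and probability $e^{-O(s_*)}$. Output a fixed representative of each block. The secrets considered in Appendix \ref{app:upper} have digit frequencies $1/d+o(1)$, so the agreement is $|P_r|/d-o(1)>1/d+\epsilon$.
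\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:forge}]
Work in the ideal experiment. Let $\omega$ be the value of the adversary's strategy, and let $\omega^*(\tau)$ be the best expected value of a strategy chosen from $\tau$ alone. Given $\tau$ and the strategy, $\omega$ is a function of the independent values $\sigma(i)$ with mean at most $\omega^*(\tau)$. The $\lambda$ challenges are disjoint except with probability $O(1/n)$, so $\E\,\omega^*(\tau)=a(P)^\lambda+O(1/n)$.

Changing one $\sigma(i)$ moves $\omega$ by at most $\lambda k/n$, and changing one $\tau(i)$ moves $\omega^*$ by at most the same amount. Two applications of McDiarmid's bounded differences inequality give $\Pr_0[\omega\ge a(P)^\lambda+\delta]=e^{-\Omega(n)}$. Now apply Lemma \ref{lem:transfer}(i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:char}]
If $P_r$ consists of singletons, use Theorem \ref{thm:upper}(ii). Otherwise $|P_r|\le d-1$. Apply Theorem \ref{thm:lower}(ii) to $P_r$, with $r+1$ in place of $r$ and $\delta=1/d$. Since $mL=\tilde O(n^{r+1/2})=o(n^{r+1})$, the probability of recovering $\sigma$ is $o(1)$.
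\end{proof}
\end{document}
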